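# THE COST OF ROUGH VARIANCES IN FACTORIZED ESTIMATION OF SPARSE CONDITIONAL CORRELATION MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Li proposed splitting a covariate-dependent covariance matrix into variances and correlations and smoothing the two parts separately. We determine how far the correlations can be protected from roughness in the variances. Let the covariate be $d$-dimensional. Let the correlations, the means and the covariate density be $\gamma$-Hölder, and let the variances be $\beta$-Hölder with $\beta\le 1\wedge\gamma$. Suppose that the $p\times p$ correlation matrix has eigenvalues in $[1/2,\Lambda]$ and a fixed unknown pattern with at most $m$ nonzero entries per row. For $n$ independent observations with sub-Gaussian coordinates, $p\ge n$, $\log p=n^{o(1)}$ and $2\le\Lambda\le m\le (n/\log p)^{\gamma/(2\gamma+d)}$, we prove that the minimax rate in spectral norm is

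$$m\Big(\frac{\log p}{n}\Big)^{\gamma/(2\gamma+d)}+\Lambda\Big\{\Big(\frac m\Lambda\Big)^{d/\gamma}\frac{\log p}{n^2}\Big\}^{1/(2+d/\gamma+d/(2\beta))}.$$

The first term is the rate for known variances. When $\Lambda$ is bounded, the second contains only a fractional power of the sparsity. For $d=1$, $\gamma=2$ and bounded $m$, the known-variance rate is attainable if and only if $\beta\ge1/5$, and the threshold falls when $m/\Lambda$ grows polynomially. For conditionally Gaussian data the second term disappears.

*Keywords and phrases:* Nonparametric covariance model, conditional correlation, minimax lower bound, rough nuisance function, sparsity.

## 1. Introduction

A nonparametric covariance model lets the covariance matrix $\Sigma(u)$ of a response vector vary with a covariate $u$. Yin et al. [16] estimated $\Sigma(u)$ by kernel smoothing. Chen and Leng [4] treated high dimensions by adding the thresholding of [2]. Zhang and Li [17] pointed out that variances and correlations need not be equally smooth. They wrote

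$$\Sigma(u)=Q(u)^{1/2}C(u)Q(u)^{1/2},\qquad Q(u)=\operatorname{diag}\Sigma(u),$$

and gave each factor its own bandwidth. With one covariate, $p\ge n$ and $m$ nonzero entries per row, their best spectral-norm bound is of order $m(\log p/n)^{2/5}$. Their theory assumes that the variances have bounded derivatives and takes bandwidths of a common order. It therefore leaves two questions open. How rough can $Q$ be before it impairs estimation of $C$? What is the best rate beyond that point?

In this paper, we answer both questions for independent observations, under Conditions (C1)–(C5) of Section 3. As in [17], the conditional law of the response has no prescribed form. We prove the lower bound displayed in the abstract and construct an estimator that attains it, including the logarithmic factors. There are three findings.

1. The rate $m(\log p/n)^{2/5}$ cannot be improved for twice differentiable correlations. It remains attainable when the variances are only $1/5$-Hölder. For bounded $m$, this exponent cannot be lowered.
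2. The usual analysis of thresholding multiplies an entrywise rate by $m$. When $\|C(u)\|$ is bounded, this gives the wrong order for the cost of rough variances, which grows as a power of $m$ strictly between zero and one.
3. This cost is absent for Gaussian responses, but it is already present for mixtures of four Gaussian laws.

The closest earlier work is of two kinds. Cai and Zhou [3] found the minimax rate for a sparse covariance matrix without covariates. We adapt their construction for our first term. The lower bound in the supplement to [4] allows a covariate, but it uses diagonal matrices and has no sparsity factor.

The second kind concerns smooth scalar targets with rough nuisance functions. Shen et al. [14] treated a conditional variance with a rough mean, and Kennedy et al. [7] treated heterogeneous treatment effects. The recent papers [1, 6, 11] refine such results, particularly as to the role of the covariate density. For bounded $m$, our exponents of $n$ have the form found in [7, 14].

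We borrow several ideas from this literature: close pairs of design points [14], higher-order bias corrections [8, 12], and hiding a smooth shift behind a random rough nuisance function [7, 13]. Applying matrix concentration to products with random diagonal matrices follows [5]. To our knowledge, the matrix rate, its dependence on $m$ and $\Lambda$, and the estimator attaining it are new.

Section 2 constructs the estimator, Section 3 states the results and Section 4 discusses their limits. All proofs are in the Appendix.

We write $\|\cdot\|$ for the spectral norm and $\|F\|_W=\sup_{u\in W}\|F(u)\|$. The positive constants $c,K$ depend only on $\beta,\gamma,d$ and may change between occurrences. A matrix is $O(x)$ if its norm is at most $Kx$. Let $\lfloor x\rfloor_2$ be the largest power of two not exceeding $x$. A $\delta$-cube is a cell of the dyadic partition of $[0,1]^d$ with side $\delta$. The class $\mathcal H_\gamma$ consists of the functions on $[0,1]^d$ whose partial derivatives of order at most $\lceil\gamma\rceil-1$ are bounded by 2, those of top order being Hölder with exponent $\gamma-\lceil\gamma\rceil+1$ and constant 2.

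## 2. Methodology

We observe $n$ independent copies of $(U,Y)\in[0,1]^d\times\mathbb R^p$. The covariate has density $g$, and

$$E[Y\mid U=u]=\mu(u),\qquad \operatorname{cov}(Y\mid U=u)=Q(u)^{1/2}C(u)Q(u)^{1/2},$$

where $Q=\operatorname{diag}(q_1,\dots,q_p)$ and $C$ is a correlation matrix. The functions $g,\mu,Q,C$ are all unknown. With $\beta,\gamma,m,\Lambda$ as in Section 3, put $L=\log p$ and

$$\tau=(L/n)^{\gamma/(2\gamma+d)},\qquad \epsilon=(L/n)^{\beta/(2\beta+d)},\qquad \theta=\Big(2+\frac d\gamma+\frac d{2\beta}\Big)^{-1},$$

$$\eta=\{(m/\Lambda)^{d/\gamma}L/n^2\}^{\theta},\qquad r=m\tau+\Lambda\eta .$$

The construction rests on one observation. After standardization by a pilot estimator $\hat Q$, the conditional covariance is

$$\tilde\Sigma=(I+X)^{1/2}C(I+X)^{1/2},\qquad X=Q\hat Q^{-1}-I.$$

The error $\tilde\Sigma-C$ expands into terms $X^aCX^b$ with $X$ diagonal. We estimate these terms by replacing each factor $X$ with a diagonal matrix built from a different nearby observation. The resulting noise is proportional to $\|C\|$ rather than to $m$.

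*Scales.* Let $h=\lfloor(r/m)^{1/\gamma}\rfloor_2$, $\delta_0=\lfloor\epsilon^{1/\beta}\rfloor_2$, $\delta_1=\lfloor n^{-1/d}\rfloor_2$ and

$$\delta_l=\lfloor n^{-1/d}\wedge(\eta\epsilon^{2-l})^{1/(2\beta)}\rfloor_2,\qquad l=2,3.$$

On a cube $W$, let $\langle\cdot\rangle$ denote the Lebesgue average. Let $(\phi_\nu)$ be an orthonormal basis for the polynomials of degree less than $\gamma$, obtained by rescaling a fixed basis on the unit cube. Put $\Pi F=\sum_\nu\phi_\nu\langle\phi_\nu F\rangle$. Split the sample into folds $0,\dots,4$, each of size $n_0=\lfloor n/5\rfloor$.

*Pilot estimators.* These use fold 0. On each $\lfloor\tau^{1/\gamma}\rfloor_2$-cube $W$, form

$$\sum_\nu\phi_\nu\,\frac1{n_0|W|}\sum_i 1_W(U_i)\phi_\nu(U_i)R_i .$$

Taking $R_i=1$ and truncating below at $1/2$ gives $\hat g$. Taking $R_i=Y_{ij}$ and dividing by $\hat g$ gives $\hat\mu_j$. On each $\delta_0$-cube, let $\hat q_j$ be the empirical variance of the $j$th response, truncated to $[1/2,2]$. For an observation from another fold, define

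$$\tilde Y=\hat Q(U)^{-1/2}\{Y-\hat\mu(U)\},\qquad \Xi=\operatorname{diag}(\tilde Y_1^2-1,\dots,\tilde Y_p^2-1).$$

*Averages over nearby observations.* In each of folds $1,\dots,4$, take the first $N$ observations, where $N$ is Poisson with mean $n_0/2$. (If $N>n_0$, return the identity matrix.) Retain each of these with probability $1/\{2\hat g(U)\}$.

Put $n_*=n_0/4$ and $\pi_l(t)=P\{\mathrm{Poisson}(t)\ge l\}$. Fix an $h$-cube $W$. For a function $f$ of $l\le3$ observations, let

$$\mathbb A_lf=\frac1{N_l}\sum_S f(O_{S,1},\dots,O_{S,l}),\qquad N_l=(h/\delta_l)^d\,\pi_l(n_*\delta_l^d).$$

The sum runs over the $\delta_l$-cubes $S\subset W$ that contain at least $l$ retained observations, and $O_{S,1},\dots,O_{S,l}$ are the first $l$ of them. Inside $f$, subscripts refer to these $l$ observations.

*A thresholded plug-in estimator.* Using fold 1, compute the matrices $\mathbb A_1\{\phi_\nu(U_1)\tilde Y_1\tilde Y_1^T\}$. Set to zero all entries of absolute value at most $K_1h^\gamma$, where $K_1$ is a sufficiently large constant. Call the results $\hat M_\nu$ and put $\hat M=\sum_\nu\phi_\nu\hat M_\nu$.

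*Corrections.* Let $c_a=\binom{1/2}{a}$. For a matrix polynomial $B$ of degree less than $\gamma$, use fold $k$ to compute

$$\hat{\mathcal T}_kB=\sum_\nu\phi_\nu\sum_{1\le a+b\le3}c_ac_b\,\mathbb A_{a+b}\big\{\Xi_1\cdots\Xi_a\,\phi_\nu(U_1)B(U_1)\,\Xi_{a+1}\cdots\Xi_{a+b}\big\},$$

where empty products equal $I$. Set

$$B_1=\hat M,\qquad B_k=\hat M-\hat{\mathcal T}_kB_{k-1},\quad k=2,3,4. \tag{2.1}$$

Our estimator is $\hat C=B_4$ on each $h$-cube. Symmetrizing it and resetting its diagonal to one at most doubles its error.

## 3. Theory

Fix $d\ge1$, $\gamma>0$ and $0<\beta\le1\wedge\gamma$. Let $\mathcal P$ be the class of laws satisfying the following conditions.

**(C1)** The functions $g,\mu_1,\dots,\mu_p$ belong to $\mathcal H_\gamma$, and $g\ge1/2$.

**(C2)** For all $j,u,v$, we have $1/2\le q_j(u)\le2$ and $|q_j(u)-q_j(v)|\le|u-v|^\beta$.

**(C3)** The entries of $C$ belong to $\mathcal H_\gamma$. In each row, at most $m$ of them are not identically zero. The eigenvalues of $C(u)$ lie in $[1/2,\Lambda]$.

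**(C4)** For all $j$, $E[\exp\{(Y_j-\mu_j(U))^2/8\}\mid U]\le2$.

The parameters $p,m,\Lambda$ depend on $n$, subject to one further condition.

**(C5)** $p\ge n$, $\log p=n^{o(1)}$ and $2\le\Lambda\le m\le1/\tau$.

Bounded $\Lambda$ corresponds to Condition (C8) of [17]. The choice $\Lambda=m$ places no upper restriction on the eigenvalues. Our first result is a lower bound at the single point $u_0=(1/2,\dots,1/2)$.

**Theorem 3.1.** *Under (C5), for all large $n$,*

$$\inf_{\tilde C}\sup_{P\in\mathcal P}P\{\|\tilde C-C(u_0)\|\ge c\,(m\tau+\Lambda\eta)\}\ge1/7,$$

*where the infimum is over all estimators, randomized or not. This holds even if it is known that $g\equiv1$ and $\mu\equiv0$. With $m\tau$ in place of $m\tau+\Lambda\eta$, it holds even if, in addition, $Q\equiv I$ and $Y$ is conditionally Gaussian.*

The estimator of Section 2 attains this bound at all covariate values simultaneously.

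**Theorem 3.2.** *Under (C5), for all large $n$,*

$$\sup_{P\in\mathcal P}P\Big\{\sup_{u\in[0,1]^d}\|\hat C(u)-C(u)\|>K(m\tau+\Lambda\eta)\Big\}\le1/p.$$

Comparing the two terms gives the exact threshold.

**Corollary 3.1.** *Assume (C5) and $m/\Lambda\asymp n^a$ with $0\le a<\gamma/(2\gamma+d)$. Put*

$$\beta_*=\frac d{2+4a}\Big(\frac\gamma{2\gamma+d}-a\Big).$$

*If $\beta\ge\beta_*$, the minimax rate is $m\tau$. If $\beta<\beta_*$, it exceeds $m\tau$ by at least a positive power of $n$.*

Since $\beta_*<(\gamma/2)\wedge(d/4)$, our range of $\beta$ contains the whole transition whenever $\gamma\le2$ or $d\le4$. For $d=1$ and $\gamma=2$, as in [17], the threshold is $\beta_*=(2-5a)/(10+20a)$.

For example, take $d=1$, $\gamma=2$, $\beta=1/10$ and $\Lambda=2$. The minimax rate is

$$m\,(L/n)^{2/5}+m^{1/15}(L/n^2)^{2/15}.$$

At $m\asymp n^{1/7}$ it equals $n^{-9/35}$ up to powers of $L$. Multiplying the rate for bounded $m$ by $m$ would give only $n^{-13/105}$. Theorem 3.1 with $\Lambda=m$ shows that this slower rate is the correct one when the eigenvalues have no upper bound.

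The last result identifies two situations in which the variances cost nothing. Its Gaussian part uses the classical arcsine formula, in the spirit of rank-based correlation estimators [10].

**Proposition 3.1.** *Assume (C1)–(C5) without the Hölder requirement in (C2). If $Q$ is known, or if $Y$ is conditionally Gaussian, the minimax rate is $m\tau$.*

## 4. Discussion and conclusion

Under our conditions, the rate in [17] cannot be improved for the correlation matrix, but the smoothness required of the variances can be reduced substantially. The reduction stops at $\beta_*$. Below this threshold, no method makes the correlations as easy to estimate as they are with known variances.

The lower bounds carry over to every larger model, including models with dependent observations. The upper bound is proved only for independent observations, and its tuning uses $\beta,\gamma,m$ and $\Lambda$. It also uses smoothness of the covariate density, so that single observations and nearby tuples can be given the same weights. We have not determined the rate for a density that is merely bounded above and below, and we have not studied finite-sample performance.

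## APPENDIX A: PROOFS

Throughout, $n$ is large. Condition (C5) gives $m\le p^{\gamma/(2\gamma+d)}\le\sqrt p$ and $1\le(m/\Lambda)^{d/\gamma}\le n/L$. Since $\theta\le2\beta/(4\beta+d)$, it follows that

$$n^{-4\beta/(4\beta+d)}\le\eta\le n^{-\theta}. \tag{A.1}$$

**Proof of Theorem 3.1.** Take $g\equiv1$ and $\mu\equiv0$. Fix a smooth function $\psi:\mathbb R^d\to[0,1]$ supported in $[-1/2,1/2]^d$ with $\psi(0)=1$, and write $\psi_h(u)=\psi\{(u-u_0)/h\}$. In this proof $h$ is chosen afresh in each part, and $c_*\le1/4$ is a small constant. We use the inequality $\mathrm{TV}\le\sqrt{\chi^2}/2$.

*Part 1: the term $m\tau$.* Put $h=\tau^{1/\gamma}$, $A=c_*\tau$, $k=m-1$ and $v=\lfloor p/(3k)\rfloor$. Select $k$ disjoint left groups of $v$ coordinates and $k$ further disjoint right groups of $2v$ coordinates. For every pair consisting of a left and a right group, independently draw a uniform injection from the first into the second.

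For a left coordinate $j$, let $b_j$ be the indicator vector of its $k$ images, and let $E_j=e_jb_j^T+b_je_j^T$. With independent fair bits $\omega_j\in\{0,1\}$, let

$$Y\mid U=u\ \sim\ N(0,C(u)),\qquad C(u)=I+A\psi_h(u)\sum_j\omega_jE_j .$$

The underlying graph has degree at most $k$. Hence $C$ has at most $m$ nonzero entries per row, and $\|C-I\|\le kA\le1/4$. As $Ah^{-\gamma}=c_*$, all these laws belong to $\mathcal P$ for small $c_*$.

Fix $j$ and condition on $(\omega_i,b_i)$ for all $i\ne j$. The images of $j$ are then independent, and each is uniform on $v+1$ available coordinates. Given $U$, the response is the sum of independent centered Gaussian vectors with covariances

$$I/2+A\psi_h\omega_jE_j\qquad\text{and}\qquad I/2+A\psi_h\sum_{i\ne j}\omega_iE_i .$$

The law of the second vector does not involve $(\omega_j,b_j)$. Testing $\omega_j$ is therefore at least as hard as it would be if we observed $U$ and the first vector.

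For symmetric $F,F'$ of norm less than one, let $f_F$ be the $N(0,I+F)$ density. Gaussian integration gives

$$\int f_Ff_{F'}/f_0=\det(I-FF')^{-1/2}.$$

Let $b_j'$ be a conditionally independent copy of $b_j$, and put $J=b_j^Tb_j'$. For $F=2A\psi_hE_j$ and $F'=2A\psi_hE_j'$, the right side equals $(1-4A^2\psi_h^2J)^{-1}$. Its average over $U$ is at most $1+8A^2h^dJ$.

Now $nh^d\tau^2=L$, and $J$ is binomial with parameters $k$ and $1/(v+1)$. The divergence between the laws under $\omega_j=1$ and $\omega_j=0$ thus satisfies

$$1+\chi^2\le E\exp(8c_*^2LJ)\le\exp\{3m^2p^{8c_*^2-1}\}.$$

This tends to one for small $c_*$, because $m^2\le p^{2\gamma/(2\gamma+d)}$. So every estimator of $\omega_j$ errs with probability at least $1/4$. The number $H$ of errors among the $kv$ bits has mean at least $kv/4$, and therefore $P(H\ge kv/8)\ge1/7$.

Let $z$ be the indicator vector of the right coordinates, normalized to unit length. For a left coordinate $j$,

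$$(C(u_0)z)_j=\omega_jAk/\sqrt{2kv}.$$

Estimate $\omega_j$ by rounding $(\tilde Cz)_j$ to the nearer of these two values. Then

$$\|\tilde C-C(u_0)\|^2\ge HA^2k^2/(8kv).$$

With probability at least $1/7$ under the prior, the error is thus at least $Ak/8\ge c_*m\tau/16$.

*Part 2: the term $\Lambda\eta$.* By Part 1, we may assume that $\Lambda\eta\ge m\tau$. Put

$$A^2=c_*\eta,\qquad \delta=\eta^{1/(2\beta)},\qquad h=(\Lambda\eta/m)^{1/\gamma}.$$

The definition of $\eta$ gives

$$n^2h^d\delta^d\eta^2=L. \tag{A.2}$$

We have $\eta\ge\tau$ and $h\ge\tau^{1/\gamma}$, so $nh^d\eta^2\ge L$. Consequently $\delta\le n^{-1/d}\le h$. Also $h\to0$ by (A.1).

*A random variance function.* For $z\in\mathbb Z^d$, define

$$\varphi_z(u)=\prod_{i=1}^d\cos\Big\{\frac\pi2\Big(\frac{u_i}\delta-z_i\Big)\Big\}\,1\{|u_i/\delta-z_i|\le1\},$$

so that $\sum_z\varphi_z^2=1$. For independent uniform signs $s=(s_z)$, let

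$$\sigma_0=(1-A^2\psi_h^2)^{1/2},\qquad \sigma_s=\sigma_0+A\psi_h\sum_zs_z\varphi_z .$$

At every $u$, we have $E_s\sigma_s=\sigma_0$ and $E_s\sigma_s^2=1$. Hence the functions

$$x_s=4(\sigma_s^2-1),\qquad y_s=\sigma_s/\sigma_0-1$$

have mean zero under the prior. They are bounded by $KA$ and vanish outside the support of $\psi_h$.

*The response.* Let $k=\lfloor m/2\rfloor$ and $\kappa=\Lambda/(2m)$. Form $D=\lfloor p/(2k)\rfloor$ blocks of $2k$ coordinates, conditionally independent given $U$. Any remaining coordinates are independent standard normal variables.

Each block has a latent label $T\in\{-1,1\}^2$. Given $(U,T)$, the block is centered Gaussian with covariance

$$(1-\kappa)\operatorname{diag}(V_T)\otimes I_k+\kappa V_T\otimes\mathbf 1\mathbf 1^T,\qquad V_T=\begin{pmatrix}1+T_1/4&(1+T_2)/4\\(1+T_2)/4&1\end{pmatrix}.$$

All four matrices $V_T$ are positive definite. Under the null law $P_0$, all labels are uniform given $U$. Under an alternative, one block has

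$$P(T=t\mid U=u)=\{1+x_s(u)t_1+y_s(u)t_2\}/4,$$

and the other blocks are unchanged. In the altered block,

$$E[V_T\mid U]=\begin{pmatrix}\sigma_s^2&\sigma_s\varrho\\ \sigma_s\varrho&1\end{pmatrix},\qquad \varrho=\frac1{4\sigma_0}.$$

Its variances are therefore $\sigma_s^2$ and 1, and its correlation matrix is

$$(1-\kappa)I_{2k}+\kappa\begin{pmatrix}1&\varrho\\ \varrho&1\end{pmatrix}\otimes\mathbf 1\mathbf 1^T. \tag{A.3}$$

This matrix does not depend on $s$. An unaltered block has the same form with $\varrho=1/4$.

*Membership in $\mathcal P$.* Since $\delta\le h$,

$$|\sigma_s^2(u)-\sigma_s^2(v)|\le KA\,(1\wedge|u-v|/\delta)\le K\sqrt{c_*}\,|u-v|^\beta .$$

The function $\kappa(\varrho-1/4)$ is $\kappa A^2$ times a bump at scale $h$, whose derivatives before rescaling are bounded uniformly in $A$. Its $\gamma$-Hölder norm is at most $K\kappa A^2h^{-\gamma}\le Kc_*$.

The eigenvalues of (A.3) lie between $1-\kappa\ge1/2$ and $1+3\kappa k/2\le\Lambda$. Each row has at most $2k\le m$ nonzero entries. Each coordinate is a mixture of centered normal variables with variance at most $5/4$. Thus (C1)–(C4) hold for small $c_*$.

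Since $\kappa k\ge\Lambda/6$, every alternative value of $C(u_0)$ differs from the null value, in spectral norm, by

$$\kappa k\{\varrho(u_0)-1/4\}\ge\Lambda A^2/48. \tag{A.4}$$

*Indistinguishability.* Choose the altered block uniformly and draw $s$ from its prior. The conditional law of the responses given the covariates and labels is the same under all hypotheses. It suffices to bound the divergence when covariates and labels are observed.

The likelihood ratio is $D^{-1}\sum_b\mathcal L_b$, where

$$\mathcal L_b=E_s\prod_{i=1}^n\{1+x_s(U_i)T^b_{i1}+y_s(U_i)T^b_{i2}\}.$$

Under $P_0$ and given the covariates, the $\mathcal L_b$ are independent with mean one. Hence $\chi^2\le E_0\mathcal L_1^2/D$. For an independent copy $s'$ of $s$,

$$E_0\mathcal L_1^2=E(1+G)^n\le Ee^{nG},\qquad G=\int(x_sx_{s'}+y_sy_{s'})\,du.$$

Split the integral over the cubes of the grid $\delta\mathbb Z^d$. At most $K(h/\delta)^d$ cubes contribute. Each contribution has mean zero, is bounded by $KA^2\delta^d$, and depends only on the signs at the corners of its cube.

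Divide the cubes into $2^d$ classes according to the parities of their indices. Within a class the cubes have no common corners, so their contributions are independent. Hölder's inequality across classes, Hoeffding's lemma within classes and (A.2) give

$$Ee^{nG}\le\exp(Kn^2A^4h^d\delta^d)=p^{Kc_*^2}.$$

As $D\ge\lfloor\sqrt p\rfloor$, we have $\chi^2\to0$ for small $c_*$. By (A.4), an estimator with error less than $\Lambda A^2/96$ identifies whether $P_0$ holds. Its error is therefore at least $c_*\Lambda\eta/96$, with probability at least $1/2-o(1)$, under some law in $\mathcal P$. $\square$

For the upper bound, we use the matrix Bernstein inequality [15, Theorem 1.6]. It states that independent centered $k\times k$ matrices $Z_S$ with $\|Z_S\|\le R$ and

$$\Big\|\sum_SEZ_SZ_S^T\Big\|\vee\Big\|\sum_SEZ_S^TZ_S\Big\|\le V \tag{A.5}$$

satisfy $P(\|\sum_SZ_S\|\ge t)\le2k\exp\{-t^2/(2V+2Rt/3)\}$.

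**Lemma A.1.** *Let $Z_S$ be independent square matrices of a common order at most $p$, not necessarily centered. Suppose that (A.5) holds and $\sum_SP(\|Z_S\|>R)\le p^{-6}$. Then, with probability at least $1-2p^{-6}$,*

$$\Big\|\sum_S(Z_S-EZ_S)\Big\|\le K(\sqrt{VL}+RL).$$

*Proof.* Replace $Z_S$ by $Z_S1\{\|Z_S\|\le R\}$. This changes the sum with probability at most $p^{-6}$. For unit vectors $x,y$, the Cauchy–Schwarz inequality gives

$$\sum_S|E\,x^TZ_Sy\,1\{\|Z_S\|>R\}|\le V^{1/2}p^{-3},$$

so the mean changes by at most $\sqrt V$ in norm. Truncation and centering preserve (A.5). Now apply the Bernstein inequality with norm bound $2R$. $\square$

**Proof of Theorem 3.2.**

*Step 1: the scales.* Since $\beta\le\gamma$, we have $\tau\le\epsilon$ and $\delta_l\le\delta_0\le h$. By (A.1) and $L=n^{o(1)}$,

$$\epsilon^4\le\eta. \tag{A.6}$$

The lower bound in (A.1) also shows that there are at most $Kn^2$ cubes at each scale.

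For $t\le1$, we have $\pi_l(t)\asymp t^l$, so $N_l\asymp nh^d(n\delta_l^d)^{l-1}$. The inequalities $h^\gamma\ge c\tau$ and $h^\gamma\ge c\Lambda\eta/m$ give

$$nh^d\ge cL/\tau^2,\qquad n^2h^d\eta^{d/(2\beta)}\ge cL/\eta^2.$$

These bound $N_1$ and $N_2$ from below. For $N_3$ we need in addition that $n\eta^{d/(2\beta)}\epsilon^{-d/\beta}\ge1$. This follows from (A.1) and $L=n^{o(1)}$, because

$$1-\frac{2d}{4\beta+d}+\frac d{2\beta+d}>0.$$

Thus

$$N_1\ge cL/\tau^2,\qquad N_l\ge cL/(\tau+\eta)^2\ge n^c\quad(l=1,2,3). \tag{A.7}$$

*Step 2: the pilots.* The projection estimators of $g$ and $g\mu_j$ have bias at most $K\tau$, by Taylor's theorem. Each coefficient is an average with variance at most $K\tau^2/L$.

With probability at least $1-p^{-6}$, a given $\delta_0$-cube contains at least $cL/\epsilon^2$ observations of fold 0. The first two conditional moments of $Y_j$ vary by at most $K\epsilon$ on this cube, since $\beta\le1\wedge\gamma$. By (C4), the scalar Bernstein inequality and a union bound,

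$$\|\hat g-g\|_\infty+\max_j\|\hat\mu_j-\mu_j\|_\infty\le K\tau,\qquad \max_j\|\hat q_j-q_j\|_\infty\le K\epsilon,$$

with probability at least $1-Kp^{-2}$. Condition on fold 0 and on this event. Then:

- $\|X(u)\|\le K\epsilon\le1/2$ for all $u$.
- $E[\tilde Y\tilde Y^T\mid U]$ is within $K\tau^2$ of $\tilde\Sigma(U)$ in every entry. In particular, $E[\Xi\mid U]=X(U)+O(\tau^2)$.
- $E[\Xi^2\mid U]\preceq KI$ and $P(\max_j\tilde Y_j^2>KL\mid U)\le p^{-9}$.

*Step 3: the means of the averages.* Regard each remaining fold as the beginning of an infinite sample. This affects the estimator only if some $N>n_0$, which has probability at most $Ke^{-cn}$. The retained covariates then form a Poisson process with intensity $n_*w$, where $w=g/\hat g=1+O(\tau)$. In particular, different cubes contribute independently to $\mathbb A_l$.

Let $w_S$ be the average of $w$ on a $\delta_l$-cube $S$. This cube contributes with probability $\pi_l(n_*\delta_l^dw_S)$. Because

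$$t\pi_l'(t)=l\,P\{\mathrm{Poisson}(t)=l\}\le l\pi_l(t),$$

this probability is $\{1+O(\tau)\}\pi_l(n_*\delta_l^d)$. Given that $S$ contributes, its $l$ selected covariates are independent, with density proportional to $w$ on $S$. Therefore

$$E\mathbb A_lf=\Big(\frac{\delta_l}h\Big)^d\sum_{S\subset W}|S|^{-l}\int_{S^l}\{1+O(\tau)\}\,E[f\mid u_1,\dots,u_l]\,du_1\cdots du_l, \tag{A.8}$$

where the factor $1+O(\tau)$ is a scalar.

*Step 4: the plug-in estimator.* Apply Lemma A.1 to each entry of $\mathbb A_1\{\phi_\nu(U_1)\tilde Y_1\tilde Y_1^T\}$, with $V=K/N_1$ and $R=KL/N_1$. By (A.7) and (A.8), each entry is within $K\tau\le K_1h^\gamma$ of the corresponding entry of $\langle\phi_\nu\tilde\Sigma\rangle$, except with probability $2p^{-6}$.

The latter matrix vanishes outside the pattern of $C$. Thresholding thus removes all entries outside the pattern, and leaves an error of at most $2K_1h^\gamma$ in the others. Bounding the spectral norm of a symmetric matrix by its largest absolute row sum gives

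$$\|\hat M-\Pi\tilde\Sigma\|_W\le Kmh^\gamma\le Kr. \tag{A.9}$$

*Step 5: the corrections.* Define

$$\mathcal TB=\sum_{1\le a+b\le3}c_ac_b\,\Pi(X^aBX^b).$$

Since $\|\Pi F\|_W\le K\|F\|_W$, we have $\|\mathcal TB\|_W\le K\epsilon\|B\|_W$. We claim that, for any fixed matrix polynomial $B$ of degree less than $\gamma$,

$$\|\hat{\mathcal T}_kB-\mathcal TB\|_W\le K(\tau+\eta)\|B\|_W \tag{A.10}$$

with probability at least $1-Kp^{-6}$. Assume $\|B\|_W=1$, and fix $\nu,a,b$. Put $l=a+b$, $F=\phi_\nu B$ and

$$f=\Xi_1\cdots\Xi_aF(U_1)\Xi_{a+1}\cdots\Xi_l.$$

It suffices to prove that $\mathbb A_lf=\langle X^aFX^b\rangle+O(\tau+\eta)$.

Consider the fluctuation first. Given the covariates, the $\Xi_i$ are independent diagonal matrices. Taking the expectation first over the factors to the right of $F$, and then over those to its left, gives

$$E[ff^T\mid U_1,\dots,U_l]\preceq K\|F(U_1)\|^2\,E[\Xi_1^2\cdots\Xi_a^2\mid U_1,\dots,U_l]\preceq KI.$$

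The same argument applies to $f^Tf$. No factor of $m$ or $p$ appears in these bounds. Lemma A.1, with $V=K/N_l$ and $R=KL^3/N_l$, and (A.7) now yield

$$\|\mathbb A_lf-E\mathbb A_lf\|\le K\{\sqrt{L/N_l}+L^4/N_l\}\le K(\tau+\eta).$$

Next consider the bias. By (A.8) and Step 2, $E\mathbb A_lf$ is within $K\tau$ of the average, over the cubes $S$ and independent uniform points $u_1,\dots,u_l\in S$, of

$$X(u_1)\cdots X(u_a)F(u_1)X(u_{a+1})\cdots X(u_l). \tag{A.11}$$

For $l=1$, this average is exactly $\langle X^aFX^b\rangle$.

For $l\ge2$, let $X_S$ and $F_S$ denote averages over $S$. The pilot $\hat Q$ is constant on $S$, so $\|X-X_S\|_S\le K\delta_l^\beta$. Norm equivalence for polynomials of bounded degree, applied to $x^TFy$ for unit vectors $x,y$, gives $\|F-F_S\|_S\le K\delta_l/h$. Moreover, since $\beta\le1$ and $\delta_l\le\delta_0\le h$,

$$\epsilon\,\delta_l/h\le K\delta_0^{\beta-1}\delta_l\le K\delta_l^\beta.$$

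Expand both (A.11) and $X^aFX^b$ around $X_S^aF_SX_S^b$. Terms containing exactly one deviation from a cube average integrate to zero. Every term containing two or more deviations has norm at most

$$K\big(\epsilon^{l-2}\delta_l^{2\beta}+\epsilon^{l-1}\delta_l^{\beta}\,\delta_l/h\big)\le K\epsilon^{l-2}\delta_l^{2\beta}\le K\eta .$$

This proves (A.10).

*Step 6: the iteration.* Let $C^\circ$ be the Taylor polynomial of $C$ of degree $\lceil\gamma\rceil-1$ at the center of $W$. It vanishes outside the pattern of $C$, so

$$\|C-C^\circ\|_W\le Kmh^\gamma\le Kr.$$

As $r\le1+\Lambda$, we also have $\|C^\circ\|_W\le K\Lambda$. Expanding the square roots in $\tilde\Sigma$ gives

$$\tilde\Sigma=\sum_{0\le a+b\le3}c_ac_bX^aC^\circ X^b+O(r+\Lambda\epsilon^4).$$

Together with (A.6), (A.9) and $\Pi C^\circ=C^\circ$, this implies

$$\|\hat M-C^\circ-\mathcal TC^\circ\|_W\le Kr.$$

Put $e_k=\|B_k-C^\circ\|_W$. Then $e_1\le K(r+\Lambda\epsilon)$. By (2.1),

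$$B_k-C^\circ=(\hat M-C^\circ-\mathcal TC^\circ)-\mathcal T(B_{k-1}-C^\circ)-(\hat{\mathcal T}_k-\mathcal T)B_{k-1}.$$

The polynomial $B_{k-1}$ depends only on earlier folds, so (A.10) applies conditionally on them. Inductively, $\|B_{k-1}\|_W\le K\Lambda$ and

$$e_k\le Kr+K\epsilon e_{k-1}+K\Lambda(\tau+\eta)\le K(r+\Lambda\epsilon^k).$$

By (A.6), $e_4\le Kr$, and hence $\|\hat C-C\|_W\le Kr$. There are at most $Kp$ cubes $W$ and $p^2$ entries. The total failure probability is therefore at most $Kp^{-2}\le1/p$. $\square$

**Proof of Corollary 3.1.** Put $M=m/\Lambda$. Since $\tau^{2+d/\gamma}=L/n$,

$$\{m\tau/(\Lambda\eta)\}^{1/\theta}=nM^2(M\tau)^{d/(2\beta)}.$$

The right side has the order of a positive power of $L$ times $n^{(1+2a)(1-\beta_*/\beta)}$. The result follows from $1\le L=n^{o(1)}$ and Theorems 3.1 and 3.2. $\square$

**Proof of Proposition 3.1.** The lower bound is Part 1 of the proof of Theorem 3.1. For the upper bound, take $h=\lfloor\tau^{1/\gamma}\rfloor_2$ and compute only $\hat M$. The bounds for $\hat g$ and $\hat\mu$ in Step 2 did not use smoothness of $Q$.

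If $Q$ is known, use it in place of $\hat Q$. Step 4 and Taylor's theorem show that $\hat M$ vanishes outside the pattern of $C$ and is within $K\tau$ of $C$ in every entry. Its spectral error is at most $Km\tau$.

If $Y$ is conditionally Gaussian, use $\tilde Y_j=\operatorname{sign}\{Y_j-\hat\mu_j(U)\}$. Replacing $\hat\mu_j$ by $\mu_j$ changes this sign with conditional probability at most $K\tau$. By the arcsine formula,

$$E[\tilde Y_j\tilde Y_k\mid U]=\Gamma_{jk}(U)+O(\tau),\qquad \Gamma_{jk}=(2/\pi)\arcsin C_{jk}.$$

The matrix $\Gamma$ has the pattern of $C$. The lower eigenvalue bound in (C3) gives $|C_{jk}|\le1/2$ for $j\ne k$, so the entries of $\Gamma$ have $\gamma$-Hölder norm at most $K$. The preceding argument therefore applies with $\Gamma$ in place of $C$. Applying the Lipschitz map $x\mapsto\sin(\pi x/2)$ to each entry of $\hat M$ preserves its zeros and gives spectral error at most $Km\tau$ for $C$. $\square$
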